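# The Worst-case Size of Lasso-precise Safety Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-lasso-precise underapproximation of a linear-time property is a subset of the property that keeps all its models of the form $uv^\omega$ with $|uv|\le n$. Dimitrova, Finkbeiner and Torfah showed that over $s$ letters such an approximation is always recognized by a deterministic safety automaton with $O(s^n2^{n\log n})$ states, and that $s^n$ states can be necessary. We close this gap. For every fixed $s\ge2$ the worst-case size is $\Theta(\sqrt n\,s^n)$, and we determine it up to a factor $1+o(1)$. For nondeterministic automata it is $(1+o(1))s^{n+1}/(s-1)$. Both lower bounds also hold for parity automata.

We also consider properties given by a deterministic parity automaton with $k$ states and $m$ colors. These have deterministic Büchi approximations with at most $(n+1)k^2$ states, whatever the number of colors. Safety and co-Büchi approximations need $\Theta(nk^2m)$ states in the worst case. This last lower bound is proved for $n\ge7$, large $k$, even $m\le k/2$, and alphabets that grow with $k$.

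## 1 Introduction

Algorithms for verification and synthesis often work best on automata of a restricted type, such as deterministic safety automata. Most specifications have no equivalent automaton of such a type. Dimitrova, Finkbeiner and Torfah [3] proposed to replace equivalence by *lasso precision*: the automaton accepts only models of the specification, and it accepts every model that is a lasso of length at most $n$.

Their first theorem states that every property over $s$ letters has such an approximation by a deterministic safety automaton with $O(s^n2^{n\log n})$ states. Their lower bound is $s^n$. Part of the gap is easy to remove, since a prefix tree of the lassos gives $O(n^2s^n)$ states. This leaves the question of the true order. There are about $ns^n$ lassos but only $s^n$ choices for their first $n$ letters, so either quantity is a natural guess.

We show that the answer lies between them. Put $\lambda=n/\log_2 s$ and

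$$F(\lambda)=\sum_{j\in\mathbb Z}s^j\bigl(1-\exp(-\lambda s^{-2j})\bigr).$$

For fixed $s\ge2$, the worst-case number of states is

$$(1+o(1))\,F(\lambda)\,s^n=\Theta(\sqrt n\,s^n).$$

No parity condition reduces this number. Nondeterminism saves a factor of order exactly $\sqrt n$.

We then turn to the second group of results in [3], where the property is given by a deterministic automaton with $k$ states and $m$ colors. The reduction to $m'$ colors in [3] uses $(nk+1)k(m-m'+2)$ states. We show that the dependence on $m$ disappears for a Büchi target and is unavoidable for a safety or co-Büchi target.

| Given | Approximation | Bounds in [3] | This paper |
|---|---|---|---|
| any property | det. safety | $s^n$ to $O(s^n2^{n\log n})$ | $(1+o(1))F(\lambda)s^n$ |
| any property | nondet. safety | the same | $(1+o(1))s^{n+1}/(s-1)$ |
| det. parity | det., fewer colors | $O(nk^2(m-m'))$ | at most $(n+1)k^2$, Büchi |
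| det. parity | safety, co-Büchi | $n$ to $O(nk^2m)$ | $\Theta(nk^2m)$ |

In the first two rows $s\ge 2$ is fixed. The lower bound in the last row assumes $n\ge7$, large $k$, even $m\le k/2$, and an alphabet depending on $k$.

Section 2 fixes notation. Section 3 proves the bounds for arbitrary properties, and Section 4 those for properties given by automata. Section 5 discusses consequences and open cases.

**Related Work.** Lasso-precise approximation was introduced in [3]. The companion paper [4] constructs an automaton of size $(s+1)^n(n+1)^n$ for the prefixes of all lassos of length $n$. We know of no later improvement of these state bounds.

For sets of binary words of length $n$, Champarnaud and Pin [1] found the maximal automaton size by comparing, level by level, the number of prefixes with the number of possible residuals. Shallit and Breitbart [9] studied the related notion of automaticity. We use the same comparison. For lassos, the possible residuals are governed by the repetitions inside a word, and this is the source of the square root. The Poisson estimate we need is of a standard kind in word statistics [7,8]. We prove it for completeness.

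The constructions in Section 4 adapt the counters of [3]. The lower bound there uses an alphabet of transformations, as in Yan's full automata [10]. It also uses nested strongly connected components, as in the analysis of separating automata by Czerwiński et al. [2], and a supersequence argument in the spirit of [6].

## 2 Preliminaries

*Words and Lassos.* Let $\Sigma$ have $s\ge2$ letters, and let $\log$ denote the binary logarithm. We write $w[i..j]$ for a factor of $w$, with positions starting at 1, and $x\preceq\sigma$ if $x$ is a prefix of $\sigma$. A nonempty word is *primitive* if it is not a proper power. If $z$ is primitive, every suffix of $z^\omega$ has least period $|z|$.

A *lasso of length $n$* is a word $uv^\omega$ with $v$ nonempty and $|uv|=n$. Equivalently, it has the form

$$\langle w,i\rangle=w\cdot w[i..n]^\omega$$

for a *base* $w\in\Sigma^n$ and a *loop start* $i\in\{1,\dots,n\}$. Let $U_n$ be the set of these words. Unrolling the loop shows that $U_n\subseteq U_{n+1}$.

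For a property $\varphi\subseteq\Sigma^\omega$, put $L_n(\varphi)=\varphi\cap U_n$. We call $\varphi'$ an *$n$-lasso-precise underapproximation* of $\varphi$, written $\varphi'\subseteq_n\varphi$, if $L_n(\varphi)\subseteq\varphi'\subseteq\varphi$. Note that a set $L\subseteq U_n$ is its own only such approximation.

*Automata.* A parity automaton has finitely many states, each colored by a natural number. An infinite run is accepting if the largest color it visits infinitely often is even. Büchi, co-Büchi and safety automata use colors from $\{1,2\}$, $\{0,1\}$ and $\{0\}$, respectively. As in [3], deterministic automata may have undefined transitions, and size means the number of states.

*Residuals.* The residual of $L\subseteq\Sigma^\omega$ by $x\in\Sigma^*$ is $x^{-1}L=\{\sigma\mid x\sigma\in L\}$. We also write $x^{-1}\sigma$ for the word $\sigma$ with its prefix $x$ removed. Let $\operatorname{res}(L)$ be the number of nonempty residuals of $L$.

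**Lemma 1.** *A nonempty set $L\subseteq U_n$ is recognized by a deterministic safety automaton with $\operatorname{res}(L)$ states, and by no smaller deterministic parity automaton.*

*Proof.* Take the nonempty residuals as states, start in $L$, and move from $R$ to $a^{-1}R$ on the letter $a$ if that set is nonempty. A word has a run exactly when each of its prefixes extends to a word of $L$. Since $L$ is finite, this means that the word belongs to $L$.

Conversely, in a deterministic parity automaton for $L$, every word with a nonempty residual leads to a state, and this state determines the residual. ∎

## 3 Approximations of Arbitrary Properties

In this section, asymptotic notation refers to $n\to\infty$ with $s$ fixed. We keep the notation $\lambda=n/\log s$.

The $j$-th term of $F(\lambda)$ lies between $(1-1/e)\min(s^j,\lambda s^{-j})$ and $\min(s^j,\lambda s^{-j})$. Summing two geometric series gives

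$$(1-1/e)\sqrt{\lambda/s}\;\le\;F(\lambda)\;\le\;\sum_{j\in\mathbb Z}\min(s^j,\lambda s^{-j})\;\le\;4\sqrt\lambda. \tag{1}$$

For a constant $K>1$, define the window

$$W=\{j\in\mathbb Z\mid \sqrt\lambda/K\le s^j\le K\sqrt\lambda\}.$$

It has $O(1)$ elements, and in the same way

$$\sum_{j\notin W}\min(s^j,\lambda s^{-j})\le4\sqrt\lambda/K. \tag{2}$$

### 3.1 Deterministic Safety Automata

**Theorem 1 (Upper bound).** *For every $\varphi\subseteq\Sigma^\omega$ and $n\ge1$ there is a deterministic safety automaton $\mathcal A$ with $L(\mathcal A)=L_n(\varphi)$, and hence $L(\mathcal A)\subseteq_n\varphi$, of size at most*

$$\bigl(4\sqrt\lambda+(J+3)^2\bigr)s^n,\qquad\text{where } J=\lceil4\log_sn\rceil.$$

*For fixed $s$, its size is also at most $(1+o(1))F(\lambda)s^n$, uniformly in $\varphi$.*

*Idea & Construction.* Let $L=L_n(\varphi)$. If $L$ is empty, one state suffices. Otherwise we take the automaton of Lemma 1, so the task is to count residuals.

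A residual has *level* $j\ge1$ if it is nonempty and equals $(wy)^{-1}L$ for some $w\in\Sigma^n$ and $y\in\Sigma^j$. A residual may have several levels. The loop starts still possible after reading $wy$ are

$$T(w,y)=\{i\mid\langle w,i\rangle\in L,\ y\preceq w[i..n]^\omega\},$$

and we have

$$(wy)^{-1}L=\{y^{-1}w[i..n]^\omega\mid i\in T(w,y)\}. \tag{3}$$

There are at most $s^{n+j}$ residuals of level $j$. On the other hand, typically only about $n/s^j$ loop starts are compatible with $y$. The letters of $w$ before the first surviving loop start affect the residual only through the choice of a subset of these starts. Such a subset encodes about $\lambda/s^j$ letters, which leads to a second bound of roughly $s^n\lambda/s^j$. The two bounds meet at $s^j=\sqrt\lambda$.

We make this precise in three lemmas. We repeatedly use the following fact.

> **(R)** In a uniformly random word, the factors of length $j$ at two given distinct positions coincide with probability exactly $s^{-j}$.

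This holds for overlapping factors too, because each letter of the later factor is prescribed by an earlier letter.

For $j\ge1$, let $Y\in\Sigma^j$ and $Z\in\Sigma^n$ be independent and uniform. For $1\le i\le n-j+1$, let $A_i$ be the event that $Y$ occurs in $Z$ at position $i$. Let $X$ be the number of occurrences.

**Lemma 2.**

1. *The events $A_i$ have probability $s^{-j}$ and are pairwise independent. In particular, $\operatorname{Var}X\le\mathbb EX\le ns^{-j}$.*
2. *If $j\to\infty$, $I=O(s^j)$ and $I\le n-j+1$, then $\Pr(A_1\cup\dots\cup A_I)=1-\exp(-Is^{-j})+o(1)$.*

*Proof.* Put $\rho=s^{-j}$. Each $A_i$ has probability $\rho$, even conditioned on $Y$. The event $A_i\cap A_{i'}$ says that two factors of $Z$ coincide and that $Y$ equals them. By (R) it has probability $\rho^2$.

For the second part, let $B=\lceil\rho^{-1/2}\rceil$ and $M=\lfloor I/(B+j)\rfloor$. Select in $\{1,\dots,I\}$ a family of $M$ blocks of $B$ consecutive positions, separated by gaps of length $j$. At most $Mj+B+j=o(1/\rho)$ positions are left over, and they change the probability by $o(1)$.

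Given $Y$, the events that an occurrence starts in a particular block are independent. They have a common probability $\pi(Y)\le B\rho$. The Bonferroni inequality and the first part give $\mathbb E\pi(Y)\ge B\rho-B^2\rho^2$. Since $t\mapsto(1-t)^M$ is $M$-Lipschitz on $[0,1]$,

$$\bigl|\mathbb E(1-\pi(Y))^M-(1-B\rho)^M\bigr|\le MB^2\rho^2=o(1).$$

Finally, $MB\rho=I\rho+o(1)$, so $(1-B\rho)^M=\exp(-I\rho)+o(1)$. ∎

**Lemma 3.** *Let $j\ge1$ and $I\ge0$ be integers. The number of nonempty residuals $(wy)^{-1}L$ with $|w|=n$, $|y|=j$ and $\min T(w,y)>I$ is at most*

$$s^n\Bigl(2j+3+\mathbb E\,(X/\log s-I)^+\Bigr),$$

*where $t^+=\max(t,0)$.*

*Proof.* First fix $i=\min T(w,y)$ and $v=w[i..n]$. Then $y$ is the prefix of length $j$ of $v^\omega$. By (3), the residual is determined by $v$ and $T(w,y)$.

Let $c(v)$ be the number of nonempty proper suffixes $v'$ of $v$ with $y\preceq v'^\omega$. There are at most $2^{c(v)}$ possible sets $T(w,y)$. There are also only $s^{i-1}$ possible words $w$. Hence the pair $(i,v)$ accounts for at most $\min(s^{i-1},2^{c(v)})$ residuals.

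To average over $v$, take it to be the prefix of length $n-i+1$ of the random word $YZ$. A suffix counted by $c(v)$ is shorter than $j$, or starts within the first $j$ positions of $v$, or marks an occurrence of $Y$ in $Z$. Thus $c(v)\le2j+X$, for every $i$.

Put $a=(2j+X)/\log s$. The loop start $i$ then accounts for at most

$$s^{n-i+1}\,\mathbb E\min(s^{i-1},s^a)=s^n\,\mathbb E\min(1,s^{a-(i-1)})$$

residuals. Now sum over $i>I$ inside the expectation. At most $(a-I)^++1$ terms have $i-1<a$, and the remaining terms sum to at most 2. The claim follows from $(a-I)^+\le2j+(X/\log s-I)^+$. ∎

**Lemma 4.** *At most $\frac12n^2s^{n-j/2}$ residuals of level $j$ have more than one element.*

*Proof.* Such a residual $(wy)^{-1}L$ yields loop starts $i<i'$ for which $v=w[i..n]$ and $v'=w[i'..n]$ satisfy $v^\omega\ne v'^\omega$, while both infinite words begin with $y$. Since $w$ and $i$ determine $y$, it suffices to show that for fixed $i<i'$ at most $s^{n-j/2}$ bases $w$ have this property.

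We first show $j<|v|$, an instance of the periodicity phenomenon of Fine and Wilf [5]. Otherwise $v\preceq v'^\omega$. As $v$ ends with $v'$, periodicity then gives $v'^\omega=v\,v'^\omega$. This implies $v'^\omega=v^\omega$, a contradiction. So $y=v[1..j]$.

If $|v'|\ge j/2$, the factors of $w$ of length $\lceil j/2\rceil$ at positions $i$ and $i'$ coincide. If $|v'|<j/2$, then $y$ has period $|v'|$, so the factors of length $j-|v'|>j/2$ at positions $i$ and $i+|v'|$ coincide. In both cases (R) gives the bound. ∎

*Proof of Theorem 1.* Three kinds of residuals contribute fewer than $2s^n$ each:

- the residuals by words of length at most $n$;
- the singleton residuals of any level, which by (3) have the form $\{z^\omega\}$ with $|z|\le n$;
- the other residuals of levels $j>J$, by summing the bound of Lemma 4.

Let $r_j$ be the number of residuals of level $j$. The trivial bound $s^{n+j}$ and Lemma 3 with $I=0$ give

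$$r_j\le s^n\bigl(\min(s^j,\lambda s^{-j})+2j+3\bigr). \tag{4}$$

With (1) we obtain

$$\operatorname{res}(L)\le6s^n+\sum_{j=1}^Jr_j\le(4\sqrt\lambda+J^2+4J+6)s^n.$$

This proves the explicit bound.

For the asymptotic bound, fix $K>1$. By (2) and (4), the levels $j\le J$ outside $W$ contribute at most $(4\sqrt\lambda/K+O(\log^2n))s^n$.

For $j\in W$, put $I=\lceil\lambda s^{-j}\rceil$. Both $I$ and $s^j$ are $\Theta(\sqrt n)$. If $\min T(w,y)\le I$, then for large $n$ the word $y$ occurs in $w$ at one of the first $I$ positions. By Lemma 2, the number of such pairs $(w,y)$ is at most

$$s^{n+j}\bigl(1-\exp(-\lambda s^{-2j})+o(1)\bigr).$$

For the other residuals of level $j$ we use Lemma 3. Since $I\ge\mathbb EX/\log s$,

$$\mathbb E(X/\log s-I)^+\le\mathbb E|X-\mathbb EX|\le\sqrt{ns^{-j}}=O(n^{1/4}).$$

Altogether, $\operatorname{res}(L)\le(F(\lambda)+4\sqrt\lambda/K+o(\sqrt n))s^n$, and the error term does not depend on $L$. As $K$ is arbitrary, the claim follows from (1). ∎

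The bound is attained by a property whose loops are chosen at random, so that the set of surviving loop starts identifies the base.

**Theorem 2 (Lower bound).** *For fixed $s\ge2$ there are properties $\varphi_n\subseteq U_n$ such that every deterministic parity automaton $\mathcal A$ with $L(\mathcal A)\subseteq_n\varphi_n$ has at least $(1-o(1))F(\lambda)s^n$ states.*

*Proof.* By Lemma 1 it suffices to find a set $L\subseteq U_n$ with that many nonempty residuals. Fix $K>1$ and $0<\varepsilon<1/2$, and let $n$ be large. Put $\ell=\lceil3\log_sn\rceil$ and $b=\lfloor n^{2/3}\rfloor$.

*The property.* Call $w\in\Sigma^n$ *plain* if no factor of length $\ell$ occurs twice in it. By (R), the fraction of words that are not plain is at most $n^2s^{-\ell}\le1/n$. If $w$ is plain and $i\le n-2\ell$, then $w[i..n]$ is primitive, because a proper power of length at least $2\ell$ repeats its first $\ell$ letters.

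For each plain $w$, choose a set $S(w)\subseteq\{1,\dots,n-2\ell\}$ as follows. It contains $1,\dots,b$, and it contains each other position with probability $1/2$. All choices, for all $w$, are independent. Let

$$L=\{\langle w,i\rangle\mid w\text{ plain},\ i\in S(w)\}.$$

For plain $w$ and $|y|\le\ell$, let $S(w,y)$ be the set of positions in $S(w)$ at which $y$ occurs in $w$. Then

$$(wy)^{-1}L=\{y^{-1}w[i..n]^\omega\mid i\in S(w,y)\}.$$

The element belonging to $i$ has least period $n-i+1$. Hence the residual determines the set $S(w,y)$.

*Useful pairs.* Let $j\in W$, so that $j\le\ell$. Call $(w,y)\in\Sigma^n\times\Sigma^j$ *useful* if

1. $w$ is plain;
2. $y$ occurs in $w$, and its first position $i_0$ satisfies $i_0\le(1-2\varepsilon)\lambda s^{-j}$;
3. $y$ occurs at $(1-\varepsilon)ns^{-j}$ or more positions in $\{b+1,\dots,n-2\ell\}$.

These conditions do not involve the sets $S(w)$. For a uniform pair, the number of occurrences in condition 3 has mean $(1-o(1))ns^{-j}\to\infty$, and its variance is at most its mean. By Chebyshev's inequality, condition 3 fails with probability $o(1)$. Lemma 2 gives the probability of condition 2. The number of useful pairs of level $j$ is therefore

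$$s^{n+j}\bigl(1-\exp(-(1-2\varepsilon)\lambda s^{-2j})+o(1)\bigr).$$

We sum over $W$, using (2) and the inequality $1-e^{-\theta t}\ge\theta(1-e^{-t})$ for $0\le\theta\le1$ and $t\ge0$. The total number of useful pairs is at least

$$\bigl((1-2\varepsilon)F(\lambda)-4\sqrt\lambda/K-o(\sqrt n)\bigr)s^n. \tag{5}$$

*Collisions are rare.* Fix a useful pair $(w,y)$ of level $j$. Since $i_0=O(\sqrt n)$, we have $i_0\le b$. So its residual always contains $\alpha=y^{-1}w[i_0..n]^\omega$.

Suppose that a different useful pair $(w',y')$, of some level $j'\in W$, has the same residual. Comparing least periods gives

$$S(w',y')=S(w,y)\qquad\text{and}\qquad y'^{-1}w'[i_0..n]^\omega=\alpha.$$

Given $j'$, the second equation determines $w'[i_0..n]$ and $y'$. So $(w',y')$ belongs to a list of at most $|W|s^{i_0}$ candidates, and this list does not depend on the random choices.

Every candidate has $w'\ne w$. Indeed, if $w'=w$, the primitivity of $w[i_0..n]$ forces $j'\equiv j\pmod{n-i_0+1}$. Then $j'=j$ and $y'=y$.

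It follows that $S(w)$ is independent of $S(w')$. By condition 3, the equation $S(w,y)=S(w',y')$ has probability at most $2^{-(1-\varepsilon)ns^{-j}}$. By condition 2, $s^{i_0}\le2^{(1-2\varepsilon)ns^{-j}}$. The probability that $(w,y)$ shares its residual with another useful pair is thus at most

$$|W|\,2^{-\varepsilon ns^{-j}}=o(1).$$

By linearity of expectation, for some choice of $L$ a $1-o(1)$ fraction of the useful pairs have pairwise distinct nonempty residuals. So $\max_{L\subseteq U_n}\operatorname{res}(L)$ is at least (5). Letting $\varepsilon\to0$ and $K\to\infty$ and using (1) completes the proof. ∎

**Corollary 1.** *For fixed $s\ge2$, the worst-case size of a smallest deterministic automaton for an $n$-lasso-precise underapproximation is $(1+o(1))F(\lambda)s^n=\Theta(\sqrt n\,s^n)$. This holds for safety, Büchi, co-Büchi and parity acceptance.*

The ratio $F(\lambda)/\sqrt\lambda$ is periodic in $\log\lambda$, because $F(s^2\lambda)=sF(\lambda)$. Its mean over a period is

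$$\frac1{\ln s}\int_0^\infty\bigl(1-e^{-1/x^2}\bigr)\,dx=\frac{\sqrt\pi}{\ln s},$$

which is about $2.557$ for a binary alphabet.

### 3.2 Nondeterministic Safety Automata

A nondeterministic automaton can commit to one lasso early. This removes the factor $\sqrt n$.

**Theorem 3.** *For fixed $s\ge2$, the worst-case size of a smallest nondeterministic automaton for an $n$-lasso-precise underapproximation is*

$$\frac{s^{n+1}}{s-1}+O(ns^{n/2}).$$

*The upper bound is achieved by safety automata, and the lower bound holds for parity automata.*

*Idea & Construction.* Let $\Pi_n=\{z^\omega\mid1\le|z|\le n\}$. Its elements correspond to the primitive words of length at most $n$. At most $2s^{p/2}$ words of length $p$ are not primitive, so $|\Pi_n|=s^{n+1}/(s-1)+O(s^{n/2})$.

Let $n\ge2$ and $h=\lfloor n/2\rfloor$. The automaton stores the input until it has read a prefix $x$ of length $h$. With the last letter of $x$ it moves to any infinite word $\sigma$ such that $x\sigma\in L_n(\varphi)$. From a state $a\sigma'$, where $a$ is a letter, it can only read $a$ and move to $\sigma'$. The automaton recognizes $L_n(\varphi)$.

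Write $x\sigma=uv^\omega$ with $|uv|=n$. If $|u|\le h$, then $\sigma\in\Pi_n$. Otherwise $\sigma\in U_{n-h}$. Both sets are closed under removing the first letter. Hence $s^h+|\Pi_n|+ns^{n-h}$ states suffice.

*Proof of the lower bound.* We apply the run-splicing argument of [3, Theorem 2] to $\varphi=\Pi_n$. Since $\Pi_n\subseteq U_n$, the automaton must recognize $\Pi_n$ itself. Let $t=n!$, which is a period of every word in $\Pi_n$.

Choose an accepting run on each of these words. Suppose the runs on $\alpha$ and $\beta$ are in the same state after $t$ letters. Then $\gamma=\alpha[1..t]\,\beta$ is accepted, so it has period $t$. Its first $t$ letters show that $\gamma=\alpha$, and the rest shows that $\gamma=\beta$. The automaton therefore has at least $|\Pi_n|$ states. ∎

## 4 Approximations of Parity Automata

We now assume that the property is given by a deterministic parity automaton.

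### 4.1 Büchi and Safety Approximations

**Theorem 4.** *Let $\mathcal A$ be a deterministic parity automaton with $k$ states and $m$ colors, and let $n\ge1$. Then $L(\mathcal A)$ has $n$-lasso-precise underapproximations recognized by*

1. *a deterministic Büchi automaton with at most $nk^2+km\le(n+1)k^2$ states;*
2. *a deterministic safety automaton with at most $(2m+1)nk^2$ states.*

*Idea & Construction.* On a lasso of length $n$, the future of the run depends only on the current state and the current position in the base. There are $nk$ such pairs. So from time $nk$ on, the run is periodic with period at most $nk$. As in [3, Theorem 6], both automata simulate $\mathcal A$ throughout and begin by counting $nk$ steps. This first phase takes $nk^2$ states.

The Büchi automaton then drops the counter. It stores the current state $q$ and the largest color $h$ seen from time $nk$ on. The pair $(q,h)$ is accepting if $h$ is even and $q$ has color $h$.

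On any run, $h$ eventually stabilizes. If the run is accepting, the final value of $h$ is even, recurs, and is never exceeded afterwards. So $\mathcal A$ accepts. On a lasso of length $n$, the final value of $h$ is the largest recurring color, so the two automata agree.

The safety automaton instead spends another $nk$ steps recording the largest color $h$. It blocks if $h$ is odd. Afterwards it blocks if a larger color appears, or if $nk$ consecutive states avoid the color $h$. Each of these two phases needs at most $nk^2m$ states. Every infinite run projects to an accepting run of $\mathcal A$, and by periodicity no lasso in $L_n(L(\mathcal A))$ is blocked. ∎

The first part replaces the bound $(nk+1)k(m-m'+2)$ of [3, Theorem 6] whenever the target colors may include 1 and 2. The second part has the same order as that bound. We show next that it is optimal.

### 4.2 A Lower Bound for Safety and Co-Büchi Approximations

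**Theorem 5.** *There are constants $c>0$ and $k_0$ with the following property. For all $k\ge k_0$ and $1\le d\le k/4$ there is a deterministic parity automaton $\mathcal A$ with $k$ states and colors $1,\dots,2d$, over an alphabet depending on $k$, such that for every $n\ge7$, every nondeterministic co-Büchi automaton $\mathcal B$ with $L(\mathcal B)\subseteq_nL(\mathcal A)$ has at least $c\,nk^2d$ states.*

Safety automata are a special case. For $d=1$ the automaton $\mathcal A$ is a Büchi automaton. Thus the $O(nk^2)$ construction of [3, Theorem 3] is optimal, where the lower bound in [3, Theorem 4] was $n$.

*Proof.* The state set $Q$ of $\mathcal A$ consists of states $z_1,\dots,z_{2d}$, where $z_i$ has color $i$, and a *pool* $P$ of $p=k-2d\ge k/2$ states of color 1. The initial state $b_0$ lies in $P$. The letters are the partial injections $f$ from $Q$ to $Q$, and reading $f$ in state $q$ leads to $f(q)$. Let $\iota$ be the identity map with domain $P$. Put

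$$a=\lfloor(n-4)/3\rfloor,\quad \kappa=\lfloor p/4\rfloor-1,\quad K=2\kappa+2,\quad \ell=a\kappa,\quad M=\lfloor\ell p/12\rfloor.$$

For $n\ge7$ and large $k$, we have $a\ge n/9$, $K\le p/2$ and $M=\Theta(ak^2)$. Let $\mathcal B$ have $N$ states. We may assume $N\le ak^3$, since otherwise the bound holds.

*Step 1: a product graph.* Let $G$ consist of the reachable states of $\mathcal B$ that start an infinite path visiting only color 0. For $x\in G$, let $Q_x$ be the set of states $q$ such that some word leads $\mathcal B$ to $x$ and $\mathcal A$ to $q$.

Let $x\xrightarrow{f}x'$ be a transition inside $G$. Every word leading to $x$, followed by $f$, extends to a word of $L(\mathcal B)\subseteq L(\mathcal A)$. So $f$ is defined on all of $Q_x$, and $f(Q_x)\subseteq Q_{x'}$. Since letters are injective, $|Q_x|$ is constant along any closed walk in $G$, and on such a walk $f(Q_x)=Q_{x'}$.

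The *product graph* has the vertices $(x,q)$ with $x\in G$ and $q\in Q_x$. Each transition $x\xrightarrow{f}x'$ inside $G$ gives the edges $(x,q)\to(x',f(q))$. A vertex $(x,q)$ has the color of $q$. Reaching a closed walk and repeating it forever gives a word accepted by $\mathcal B$, and hence by $\mathcal A$. Therefore:

> **(E)** The largest color on every closed walk of the product graph is even.

Let $H$ be the subgraph induced by the vertices $(x,q)$ with $|Q_x|\le6$. It has at most $6N$ vertices.

*Step 2: a separating permutation.* Call a set $R\subseteq P$ *heavy* if $Q_x=R$ for at least $a$ states $x\in G$. There are at most $k^3$ heavy sets.

A uniformly random permutation of $P$ maps a given set of size $r$ onto another given set with probability at most $1/\binom pr$. For large $k$ we have $k^6<\binom p7$. By the union bound, we can fix a permutation $g$ of $P$ that maps no heavy set $R$ with $7\le|R|\le p/2$ onto a heavy set.

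*Step 3: test lassos.* Fix an even $h\le2d$ and distinct pool states $b_0,\dots,b_{K-1}$. We form a random array $(q_{r,t})$ with rows $0\le r<K$ and columns $0\le t\le a+1$:

- Column 0 is $(b_0,\dots,b_{K-1})$.
- Columns $1,\dots,a$ are independent, uniformly random sequences of $K$ distinct pool states.
- Column $a+1$ equals column 0, except that $q_{0,a+1}=z_h$ and $q_{\kappa+1,a+1}=z_{h-1}$.

For $0\le t\le a$, let $f_t$ map each $q_{r,t}$ to $q_{r,t+1}$. Let $f_{a+1}$ map each $q_{r,a+1}$ to $b_{(r+1)\bmod K}$. These letters are undefined elsewhere. Put

$$v=\iota^a\,g\,\iota^a\,g^{-1}\,f_0f_1\cdots f_{a+1}.$$

Then $|v|=3a+4\le n$. On $v^\omega$, the automaton $\mathcal A$ traverses the rows cyclically, one row for each copy of $v$. Its largest recurring color is $h$. So $v^\omega$ is accepted by $\mathcal A$, and therefore by $\mathcal B$.

An accepting run of $\mathcal B$ eventually stays in $G$, and it then repeats a state at two times divisible by $K|v|$. This gives a closed walk in the product graph that reads a positive power of $v^K$.

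We claim that this walk lies in $H$. The size $|Q_x|$ is constant on it, and is at most $K\le p/2$ because the domain of $f_0$ has $K$ elements. Along the first block $\iota^a$ of a copy of $v$, the set $Q_x$ is a fixed set $R\subseteq P$. The states $x$ in this block are distinct, since a repetition would give a closed walk of color 1, contrary to (E). So $R$ is heavy. The second block shows in the same way that $g(R)$ is heavy. The choice of $g$ now gives $|R|\le6$, as claimed.

Let $V_1\in P^\ell$ list, row by row, the entries in columns $1,\dots,a$ of rows $1,\dots,\kappa$. Define $V_2$ likewise from rows $\kappa+2,\dots,2\kappa+1$. Each of these words takes any given value with probability at most $(p-\kappa)^{-\ell}\le(2/p)^\ell$.

Between consecutive visits to $z_h$, taken cyclically, the closed walk consists of a segment in the pool, a visit to $z_{h-1}$, and a second segment in the pool. The pool states along the two segments contain $V_1$ and $V_2$, respectively, as subsequences.

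*Step 4: a large component for each even color.* Let $H_h$ be the subgraph of $H$ induced by the colors at most $h$, so that $H_0$ is empty. By a *component* we mean a strongly connected component. We prove:

> **(C)** For every $h\in\{2,4,\dots,2d\}$ there is a component $C_h$ of $H_h$ such that $|C_h\setminus C'|\ge M$ whenever $C'$ is empty or a component of $H_{h-2}$.

Suppose this fails for $h$. For each component $C$ of $H_h$, fix such a set $C'$ with $|C\setminus C'|<M$. By (E), the vertices $(x,q)$ of $H$ with $q\in P$ induce an acyclic graph. Fix a topological order of these vertices. All these choices are made before the array is drawn.

For any array, the closed walk from Step 3 lies in a single component $C$ of $H_h$. Its two pool segments cannot both meet $C'$. If they did, the part of the walk between the two meetings could be closed inside $C'$. The resulting closed walk would have largest color $h-1$, contrary to (E).

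So one of $V_1,V_2$ is spelled by a set of $\ell$ pool vertices of $C\setminus C'$, listed in topological order. We have $\binom u\ell\le\frac uM\binom M\ell$ for $0\le u\le M$. Hence the number of words that can be spelled in this way, over all $C$, is at most

$$\sum_C\binom{|C\setminus C'|}{\ell}\le\frac{6N}M\binom M\ell\le\frac{6N}M\Bigl(\frac{ep}{12}\Bigr)^\ell.$$

The probability that $V_1$ or $V_2$ is one of these words is at most

$$\frac{12N}M\Bigl(\frac e6\Bigr)^\ell\le O(k)\cdot2^{-\kappa}.$$

For large $k$ this is less than 1. But we showed that the event holds for every array. This contradiction proves (C).

*Step 5: adding up.* Let $h'<h$ be even. The set $C_{h'}$ lies in a component of $H_h$, so it is contained in $C_h$ or disjoint from it. It also lies in a component of $H_{h-2}$, so (C) gives $|C_h\setminus C_{h'}|\ge M$.

The $d$ sets $C_h$ are therefore distinct, and they form a forest under inclusion. At least half the nodes of a forest have at most one child. Each such node has at least $M$ vertices outside its children, and these sets of vertices are pairwise disjoint. Consequently $6N\ge dM/2$, and $N=\Omega(nk^2d)$. ∎

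## 5 Discussion

Theorems 1–3 settle the asymptotic cost of lasso precision over every fixed alphabet with at least two letters. The cost of determinism is a factor of order $\sqrt n$. The proofs locate it in a short stretch of the input, about $\frac12\log_sn$ letters after the base, where about $\sqrt n$ loop starts can still be possible.

The same asymptotic size holds for $n$-lasso-precise *overapproximations* by deterministic parity automata. These are the complements of the underapproximations of the complementary property, and complementing a deterministic parity automaton adds at most one state.

Theorems 4 and 5 show that the choice of target colors matters. In the range of Theorem 5, a deterministic Büchi approximation can be smaller by a factor $\Omega(m)$ than every safety or co-Büchi approximation, even a nondeterministic one.

Two questions remain open. We do not know whether the $O(nk^2)$ bound for deterministic Büchi approximations is optimal. We also do not know for which $n$ and $k$ the bound of Theorem 5 holds over a fixed alphabet. Some restriction is necessary there, because Theorem 1 then gives a bound independent of $k$.
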